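\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RQS}{\textsc{Rqs}\xspace}
\newcommand{\RMS}{\textsc{Rms}\xspace}

\title{Online Search and Trading with an \\ Unknown Number of Wrong Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online search, a player observes prices from a known range $[m,M]$ and must commit to one of them without seeing the rest. In one-way trading, the asset may be sold in parts. We consider the model in which the player first asks $n$ comparison queries about the best price, and $\eta$ of the responses are wrong. The known algorithms are tuned to a bound on $\eta$, and their guarantees gain nothing from the queries once this bound reaches $n/3$.

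We determine what can be achieved when no bound is given. A single trading algorithm, or randomized search algorithm, earns a fraction $1-2\eta/n-o(1)$ of the best price for every $\eta$, once $n$ is large compared with $\log\log(M/m)$. We then give two exact asymptotic characterizations. For wide price ranges, the tradeoffs between profit and error of algorithms that benefit from every predictor better than chance are precisely the dual feasible functions of bin packing. For every fixed price range, a convex tradeoff is attainable if and only if a corresponding guarantee is attainable from one untrusted best-price prediction, which yields an explicit test. This equivalence extends to all online problems. Finally, knowing the error in advance improves the limiting competitive ratio by a factor of at most three.
\end{abstract}

\section{Introduction}

In the {\em online search} problem, a player holds one asset and is offered a price on each day of a period of unknown length. The player either sells at this price or gives it up for good, and an asset still unsold on the last day fetches the last price. All prices lie in a known range $[m,M]$. The {\em competitive ratio} compares the best price $p^*$ of the sequence with the player's profit. El-Yaniv et al.~\cite{EFKT} showed that the optimal deterministic ratio is $\sqrt{M/m}$. They also showed that randomized search is equivalent to {\em one-way trading}, in which the asset is divisible, and that the optimal ratio for both is the root $\rho^*$ of
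\begin{equation}\label{eq:rho}
\rho^*=\ln\frac{M/m-1}{\rho^*-1}.
\end{equation}
This root grows like $\ln(M/m)$.

Angelopoulos, Kamali and Zhang~\cite{AKZ} studied the problem under two kinds of prediction. The first is an estimate of $p^*$; tradeoffs for this kind were also obtained in~\cite{Sun,Elenter,Benomar}. The second consists of the responses to $n$ binary queries, of which at most $H$ are wrong. Using comparison queries, they obtained the ratio $(M/m)^{2^{2H-n/2}}$ for $H\le n/4$. Their query-based algorithms need to know $H$. They observed that it is unclear how to use the responses otherwise, and they proposed one-way trading and portfolio selection as the next problems to study.

Angelopoulos and Kamali~\cite{AK} improved the bound by means of the R\'enyi--Ulam strategies of~\cite{Rivest}, and gave a version that tolerates any fixed error rate below $1/3$. For $H\ge n/3$ their bound reverts to $\sqrt{M/m}$. There is a real obstacle at this point. By an argument of Berlekamp~\cite{Berlekamp}, a responder allowed $n/3$ errors can keep two out of any three candidates consistent with its responses. With the candidates $m(M/m)^{j/3}$, $j=1,2,3$, this forces a ratio of $(M/m)^{1/3}$ on every deterministic search algorithm.

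If the error rate $\delta<1/2$ is known and the queries are unrestricted, one can pick a random member of the list returned by a list-decodable code. Published codes then give the ratio $O((1-2\delta)^{-2})$ in general, and the ratio $2$ for $\delta<3/7$~\cite{GZ}, but their queries are not comparisons. Rates up to $1/2$ can also be tolerated if a query may receive the third response ``equal''~\cite{DTUW}. None of these results describes the optimal dependence of the profit on an error that the player does not know.

\subsection{Contribution}

We characterize this dependence for one-way trading and randomized search. Let $\eta$ be the number of wrong responses. We call $y=1-2\eta/n$ the {\em edge} of the predictor: it is $1$ for a perfect predictor and about $0$ for a fair coin.

\paragraph{The profit can match the edge}
We give an algorithm that uses comparison queries, knows nothing about $\eta$, and earns at least a fraction
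\[
y-\sqrt{\frac{2\ln\big(n(1+\ln(M/m))\big)}{n}}-\frac1n
\]
of $p^*$. Thus, with enough queries, the competitive ratio is independent of $M/m$ at every error rate below $1/2$. More generally, for all $n$ and $M/m$, we determine the attainable convex tradeoffs within a factor of $2.4$, even among algorithms that ask arbitrary binary queries (Theorems~\ref{th:rqs} and~\ref{th:volume}).

\paragraph{All tradeoffs, for wide price ranges}
Call an algorithm {\em fully tolerant} if its ratio is $o(\ln(M/m))$ whenever the edge is a positive constant. Our main result (Theorem~\ref{th:main}) is that such an algorithm can earn a fraction $\varphi(y)$ of $p^*$ at every edge $y>0$, and a fraction $\kappa/\ln(M/m)$ under arbitrary responses, if and only if
\[
\kappa+\varphi(y_1)+\dots+\varphi(y_k)\le 1\quad\text{whenever}\quad y_1+\dots+y_k\le 1 .
\]
No convexity is assumed. For $\kappa=0$, this is the definition of a {\em dual feasible function} in bin packing~\cite{FS}. In particular, the ratio $1/(1-2\delta)$ at error rate $\delta$ is Pareto-optimal. Even an algorithm that knows $\delta$ and ignores all larger errors has limiting ratio at least $\lceil\delta/(1-2\delta)\rceil$ (Theorem~\ref{th:known}).

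\paragraph{Queries are equivalent to a best-price prediction}
For each fixed range $[m,M]$, we determine exactly which convex tradeoffs can be approached as $n$ grows (Theorem~\ref{th:fixed}). The answer connects the two models of~\cite{AKZ}: a responder that lies adaptively and contradicts itself is no more harmful than one that believes in a single wrong price. A form of this statement holds for every online problem and every finite family of queries (Theorem~\ref{th:general}). We also apply our algorithm to portfolio selection.

\medskip
The algorithms build on standard tools. The first uses binomial weights as in~\cite{Berlekamp,Rivest}, but splits the cost of a selling plan instead of a volume. The second uses multiplicative weights~\cite{LW} and records the medians it visits, as is done in noisy binary search~\cite{KK,BH}. Theorem~\ref{th:general} is in the spirit of Blackwell's approachability theorem~\cite{Blackwell}.

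\subsection{Notation and definitions}

We write $\Lambda=\ln(M/m)>0$ and $x^+=\max\{x,0\}$, and we let $B_t$ denote the number of heads in $t$ fair coin flips. A {\em reservation price} $q$ is the rule that accepts the first price that is at least $q$. It earns at least $q$ if $q\le p^*$, and at least $m$ in any case.

The $n$ queries are chosen adaptively, before the first price appears. A {\em comparison query} has the form ``Is $p^*\ge b$?'' or ``Is $p^*>b$?''. The {\em responder} may be randomized, and it sees the input and the queries asked so far. For a price $q$, let $\eta_t(q)$ count the responses, among the first $t$, that are wrong if $p^*=q$. Thus $\eta=\eta_n(p^*)$.

Let $f:\{0,\dots,n\}\to[0,\infty)$ be nonincreasing. Adapting a term of~\cite{Elenter}, we say that an algorithm has {\em profile} $f$ if
\begin{equation}\label{eq:profile}
\E[\text{profit}]\ \ge\ \E[f(\eta)]\cdot p^*\qquad\text{for every input and every responder.}
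\end{equation}
If the queries are chosen deterministically, as in all our algorithms, this says that the competitive ratio at error $\eta$ is at most $1/f(\eta)$. A {\em non-oblivious} algorithm, which is given a bound $H$ and has ratio $\rho$, corresponds to $f=1/\rho$ on $[0,H]$ and $f=0$ beyond. Our lower bounds also cover randomized queries, in the sense of~\eqref{eq:profile}, where the number of errors may depend on the queries drawn.

A distribution over reservation prices can be executed deterministically by a trader, who sells the corresponding fractions of the asset. Conversely, the fractions sold by a trader can be read as acceptance probabilities. We therefore use the language of randomized search, and all results hold for one-way trading as well.

\section{Oblivious Search with Any Number of Queries}

In this section $n$, $m$ and $M$ are arbitrary, and the profile $f$ is convex.

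\subsection{Robust Quantile Search algorithm}

By a {\em step function} we mean a nonnegative, right-continuous, piecewise constant function on $[m,M]$ with finitely many jumps. To a step function $g$ we associate a measure $\mu_g$, which we call its {\em plan}. The plan has an atom of mass $g(m)$ at $m$, density $g(q)/q$, and an atom of mass $(g(b)-g(b^-))^+$ at each jump $b$. The {\em cost} $C(g)$ is the total mass of $\mu_g$.

The cost is subadditive and positively homogeneous. Moreover, $C(g+h)=C(g)+C(h)$ if $g$ and $h$ never jump in opposite directions.

\begin{lemma}\label{lem:plan}
Let $g$ be a step function.
\begin{enumerate}
\item[(i)] For every $p\in[m,M]$, we have $\int_{[m,p]}q\,d\mu_g(q)\ge p\,g(p)$.
\item[(ii)] Let $\tau=(C(g)+\max g)/2$, and let $b$ be the largest point of $[m,M]$ with $\mu_g([m,b))\le\tau$. Then both $g\mathbf 1_{[m,b)}$ and $g\mathbf 1_{[b,M]}$ have cost at most $\tau$.
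\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the identity
\[
p\,g(p)=m\,g(m)+\int_m^p g(q)\,dq+\sum_{m<b\le p}b\,(g(b)-g(b^-)).
\]
It implies that $\max g\le C(g)$, and hence that $\max g\le\tau$.

For (ii), the point $b$ exists because $\mu_g([m,b))$ is left-continuous in $b$ and vanishes at $m$. The first function has cost $\mu_g([m,b))\le\tau$. The second has cost $g(b)+\mu_g((b,M])$. If $b=M$, this is at most $\max g\le\tau$. If $b<M$, maximality gives $\mu_g([m,b])\ge\tau$, so the cost is at most $\max g+C(g)-\tau=\tau$.
\end{proof}

We call $b$ the {\em splitting point} of $g$.

\paragraph{Algorithm description}
For $0\le j\le t\le n$, define $u_t(j)=\E f(j+B_{n-t})$. In iteration $t=1,\dots,n$, algorithm {\em Robust Quantile Search} (\RQS) forms the step function
\[
w_t(q)=u_t(\eta_{t-1}(q))-u_t(\eta_{t-1}(q)+1)
\]
and asks ``Is $p^*\ge b$?'', where $b$ is the splitting point of $w_t$. After the last response, it draws a reservation price from the plan of the function $q\mapsto f(\eta_n(q))$. Any unused probability is placed on $m$. All functions involved have at most $n$ jumps, so on a logarithmic price scale the algorithm takes $O(n^2)$ arithmetic operations.

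\paragraph{Analysis}
We must show that the final plan has mass at most $1$.

\begin{theorem}\label{th:rqs}
Let $f$ be nonnegative, nonincreasing and convex. If $f(0)+\Lambda\,\E f(B_n)\le1$, then \RQS has profile $f$.
\end{theorem}

\begin{proof}
Let $g_t(q)=u_t(\eta_t(q))$ and $h_t(q)=u_t(\eta_{t-1}(q)+1)$. Since $u_{t-1}(j)=(u_t(j)+u_t(j+1))/2$, we have
\[
g_{t-1}=h_t+w_t/2\qquad\text{and}\qquad g_t=h_t+w_t\mathbf 1_I,
\]
where $I$ is whichever of $[m,b)$ and $[b,M]$ agrees with response $t$.

The function $u_t$ is nonincreasing and convex. Therefore $h_t$ and $w_t$ are both nonnegative, nonincreasing functions of $\eta_{t-1}$, and they never jump in opposite directions. It follows that $C(g_{t-1})=C(h_t)+C(w_t)/2$. Convexity also gives
\[
\max w_t\le u_t(0)-u_t(1)=2\,(u_t(0)-u_{t-1}(0)).
\]
By subadditivity and Lemma~\ref{lem:plan}(ii), for either response,
\[
C(g_t)\le C(h_t)+\frac{C(w_t)+\max w_t}{2}\le C(g_{t-1})+u_t(0)-u_{t-1}(0).
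\]
We have $C(g_0)=(1+\Lambda)u_0(0)$, $u_0(0)=\E f(B_n)$ and $u_n=f$. Summing over $t$ gives $C(g_n)\le f(0)+\Lambda\E f(B_n)\le1$. By Lemma~\ref{lem:plan}(i), the expected profit is at least $p^*g_n(p^*)=f(\eta)p^*$.
\end{proof}

\begin{corollary}\label{cor:linear}
For every $H_0>0$, \RQS can be run with the profile
\[
f(\eta)=\frac{(1-\eta/H_0)^+}{1+\Lambda\Pr[B_n<H_0]} .
\]
In particular, one algorithm earns a fraction at least $1-2\eta/n-\sqrt{2\ln(n(1+\Lambda))/n}-1/n$ of $p^*$, for all $\eta$.
\end{corollary}

\begin{proof}
This profile satisfies the hypothesis of Theorem~\ref{th:rqs}. For the second claim, take $H_0=n/2-\sqrt{(n/2)\ln(n(1+\Lambda))}$; the claim is vacuous if $H_0\le0$. Hoeffding's inequality gives $\Lambda\Pr[B_n<H_0]\le1/n$, and hence $f(\eta)\ge2(H_0-\eta)/n-1/n$.
\end{proof}

\subsection{Lower bounds}

The condition of Theorem~\ref{th:rqs} is necessary up to a constant factor.

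\begin{theorem}\label{th:volume}
If an algorithm with $n$ arbitrary binary queries has profile $f$, then $f(0)+\Lambda\,\E f(B_n)\le2+1/e$.
\end{theorem}

\begin{proof}
A truthful responder shows that $f(0)\le1$. If the responses are fair coin flips, then $\eta$ is distributed as $B_n$ on every input. The algorithm could flip these coins itself, so $\E f(B_n)\le1/\rho^*$. By~\eqref{eq:rho}, $M/m=1+(\rho^*-1)e^{\rho^*}\le\rho^*e^{\rho^*}$. Hence $\Lambda\le\rho^*+\ln\rho^*\le(1+1/e)\rho^*$.
\end{proof}

These results also determine how many queries are needed. Fix $0<\delta<1/2$ and $\gamma>0$, let $\mathcal H$ be the binary entropy function, and put $n_0=(\log_2\Lambda)/(1-\mathcal H(\delta))$. Recall that $\Pr[B_n\le\delta n]=2^{-n(1-\mathcal H(\delta))+o(n)}$. If $n\ge(1+\gamma)n_0$, then Corollary~\ref{cor:linear}, with $H_0/n$ slightly above $\delta$, gives a ratio at error rate $\delta$ that stays bounded as $M/m\to\infty$. If $n\le(1-\gamma)n_0$, then Theorem~\ref{th:volume} shows that the ratio of every algorithm tends to infinity.

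\section{Optimal Tradeoffs}

We now turn to exact results. All of them are attained by one algorithm, which converts the responses into a random best-price prediction.

\subsection{Robust Majority Search algorithm}

We describe the algorithm in a general form. Let $X$ be a finite set of at least two candidates, and let $\mathcal Q$ be a finite set of binary queries about an unknown $x\in X$. A {\em predictor} $s$ fixes a response to every query in $\mathcal Q$; these responses need not agree with any one candidate. For a distribution $\lambda$ on $\mathcal Q$, let $\ell_{s,\lambda}(x)$ be the probability that $s$ is wrong for $x$ on a query drawn from $\lambda$. The algorithm is given a distribution $\lambda_s$ for each $s$, and we write $\ell_s=\ell_{s,\lambda_s}$.

\paragraph{Algorithm description}
Let $\alpha=\sqrt{2\ln|X|/n}$. Let $r_i(x)$ be $1$ if response $i$ is wrong for $x$, and $0$ otherwise. In iteration $t$, algorithm {\em Robust Majority Search} (\RMS) does the following.
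\begin{itemize}
\item It gives each $x$ the weight $\exp\big(\alpha\sum_{i<t}(\ell_{s_i}(x)-r_i(x))\big)$.
\item It records the predictor $s_t$ that responds to every query according to the weighted majority of the candidates, breaking ties in favor of Yes.
\item It asks a query for which the weight of the minority is largest.
\end{itemize}

\paragraph{Analysis}
On average, the recorded predictors are almost as accurate as the responder.

\begin{lemma}\label{lem:rms}
For every $x\in X$ and every sequence of responses,
$\frac1n\sum_{t}\ell_{s_t}(x)\le\frac1n\sum_t r_t(x)+\alpha$.
\end{lemma}

\begin{proof}
Normalize the weights of iteration $t$ to a distribution, and let $\nu$ be the minority weight of the query asked. On every query, $s_t$ is wrong for weight at most $\nu$, so the mean of $\ell_{s_t}$ is at most $\nu$. Either response to the query asked is wrong for weight at least $\nu$, so the mean of $r_t$ is at least $\nu$.

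Thus $\ell_{s_t}-r_t$ lies in $[-1,1]$ and has nonpositive mean. By Hoeffding's lemma, the total unnormalized weight grows by a factor of at most $e^{\alpha^2/2}$. After $n$ iterations,
$\alpha\sum_t(\ell_{s_t}(x)-r_t(x))\le\ln|X|+n\alpha^2/2=n\alpha^2$.
\end{proof}

Suppose now that $X=\{1,\dots,K\}$, and that the queries are ``Is $x\ge i$?'' for $1\le i\le K+1$. The weighted majority responds Yes exactly when $i\le z_t$, for some $z_t\in X$. In other words, $s_t$ is the predictor that is truthful for the weighted median $z_t$. For the predictor that is truthful for $z$, put probability $\lambda_z$ on query $z+1$ and the rest on query $z$. Then
\begin{equation}\label{eq:ell}
\ell_z(x)=\begin{cases}1-\lambda_z,&x<z,\\ 0,&x=z,\\ \lambda_z,&x>z.\end{cases}
\end{equation}
Let $\pi(i)$ be the fraction of iterations with $z_t=i$. If every $\lambda_z$ equals $1/2$, Lemma~\ref{lem:rms} states that the true candidate satisfies
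\begin{equation}\label{eq:pi}
\pi(x)\ \ge\ 1-2\eta/n-2\alpha .
\end{equation}

For online search we use the prices $v_i=m(1+1/n)^{i-1}$, and we define $K$ by $v_K\le M<v_{K+1}$. The unknown $x$ is defined by $v_x\le p^*<v_{x+1}$, so query $i$ is the comparison ``Is $p^*\ge v_i$?''. Note that $K\le1+2n\Lambda$ and $v_x\ge\frac{n}{n+1}p^*$.

\subsection{Wide price ranges}

Consider a sequence of price ranges, indexed by $n$, with $\Lambda\to\infty$ and $\ln\Lambda=o(n)$. Consider a family of algorithms that ask $n$ comparison queries and have profiles $f_n$. The guarantee at edge $y\in(0,1]$ is
\[
\bar f_n(y)=f_n(\lfloor(1-y)n/2\rfloor).
\]
The family is {\em fully tolerant} if $\Lambda\bar f_n(y)\to\infty$ for every $y>0$. That is, it improves on $\rho^*$ by more than a constant factor at every error rate below $1/2$. The family {\em attains} a pair $(\varphi,\kappa)$ if
\[
\liminf_n\bar f_n(y)\ge\varphi(y)\ \text{ for all }y\in(0,1],\qquad\text{and}\qquad\liminf_n\Lambda f_n(n)\ge\kappa .
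\]

\begin{theorem}\label{th:main}
Let $\varphi:(0,1]\to[0,1]$ be nondecreasing and left-continuous, and let $\kappa\ge0$. Some fully tolerant family attains $(\varphi,\kappa)$ if and only if
\begin{equation}\label{eq:dff}
\kappa+\sum_{i=1}^k\varphi(y_i)\le1\qquad\text{for all $k$ and all $y_1,\dots,y_k>0$ with }\sum_{i=1}^k y_i\le1 .
\end{equation}
\end{theorem}

The lower bound rests on two lemmas. The first limits how many possible best prices one asset can serve.

\begin{lemma}\label{lem:pack}
Let $m<q_1<\dots<q_J\le M$, and let $\omega_j=1-q_j/q_{j+1}$, where $q_{J+1}=\infty$. If an algorithm has profile $f$ and the responder ignores the input, then
\[
\sum_{j=1}^J\omega_j\,\E f(\eta_n(q_j))\le1+m/q_1 .
\]
\end{lemma}

\begin{proof}
Consider the inputs $\sigma_j=(q_1,\dots,q_j,m)$, and fix all random choices. The queries and responses are the same on all these inputs. Let $q_I$ be the price accepted on $\sigma_J$, where $I=J+1$ if none of $q_1,\dots,q_J$ is accepted. The profit $P_j$ on $\sigma_j$ is $q_I$ for $j\ge I$, and $m$ for $j<I$. Since $\omega_j/q_j=1/q_j-1/q_{j+1}$, telescoping gives $\sum_j\omega_jP_j/q_j\le1+m/q_1$. Now take expectations and apply~\eqref{eq:profile}.
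\end{proof}

Define the {\em score} of a price $q$ after $t$ responses as $t-2\eta_t(q)$. Suppose that the responder is truthful for some price $z$ during a period, and let $\beta$ be the number of Yes responses minus the number of No responses in this period. Each Yes is correct for all prices above $z$, and each No is correct for all prices below $z$. Hence, over the period,
\begin{equation}\label{eq:tilt}
\text{scores above $z$ gain at least $\beta$, and scores below $z$ gain at least $-\beta$.}
\end{equation}
An algorithm can therefore discredit the prices on one side of $z$ only by making all prices on the other side more credible. The second lemma exploits this.

\begin{lemma}\label{lem:sweep}
Let $z_1<\dots<z_k$ be prices, and let $a,\tau_1,\dots,\tau_k$ be positive integers with $\sum_i\tau_i\le n$. There is a responder that ignores the input and, within $n$ comparison queries, reaches one of the following outcomes:
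\begin{enumerate}
\item[(A)] all prices below $z_1$, or all prices above $z_k$, have score at least $a$;
\item[(B)] every $z_i$ has score at least $\tau_i-3a$.
\end{enumerate}
\end{lemma}

\begin{proof}
In phase $i=1,\dots,k$, the responder is truthful for $z_i$ during $\tau_i$ queries. Let $\beta$ count Yes responses minus No responses from the very first query. If $|\beta|$ reaches $a$, the responder stops, and (A) holds by~\eqref{eq:tilt}.

Otherwise, let $\beta_i$ be the value of $\beta$ after phase $i$, with $\beta_0=0$. By~\eqref{eq:tilt}, the score of $z_i$ gains at least $\beta_{i-1}>-a$ before phase $i$. It gains $\tau_i$ during this phase, and at least $\beta_i-\beta_k>-2a$ afterwards. Thus (B) holds.
\end{proof}

Once an outcome is reached, our responders answer all remaining queries by fair coin flips. Conditioned on the past, each score then changes by a simple symmetric random walk of at most $n$ steps. This change is nonnegative with probability at least $1/2$. By Chebyshev's inequality, it is below $-s$ with probability at most $n/s^2$.

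\begin{proof}[Proof of Theorem~\ref{th:main}]
{\em Necessity.} By left-continuity, it suffices to consider $\sum_iy_i<1$. Choose $\xi>0$ with $\sum_i(y_i+5\xi)\le1$. Let $a=\lceil\xi n\rceil$ and $\tau_i=\lceil y_in\rceil+4a$. Then $\sum_i\tau_i\le n$ for large $n$.

Fix $R>1$, and let $N=\lfloor R(\Lambda-(k+1)\ln R)/2\rfloor$. We form an increasing list that starts at $Rm$ and consists of $N$ prices, then $z_1,\dots,z_k$, then $N$ further prices. The successor of each $z_i$ is $Rz_i$, and the successor of any other listed price $q$ is $(1+1/R)q$. The last price is at most $mR^{k+1}e^{2N/R}\le M$. In Lemma~\ref{lem:pack}, each $z_i$ has weight $1-1/R$, every other listed price has weight at least $1/(R+1)$, and the right-hand side is $1+1/R$.

Use the responder of Lemma~\ref{lem:sweep}, and let $P$ be the probability that it stops with outcome (A). In that case, each of $N$ listed prices finishes with score at least $\xi n/2$ with conditional probability $1-o(1)$. Lemma~\ref{lem:pack} gives
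\[
(1-o(1))\,P\,\frac{N}{R+1}\,\bar f_n(\xi/2)\le2 .
\]
Since $N=\Theta(\Lambda)$, full tolerance implies that $P\to0$.

Therefore (B) holds with probability $1-o(1)$, and each $z_i$ finishes with score at least $y_in$ with probability $1-o(1)$. We apply Lemma~\ref{lem:pack} again, using $f_n\ge f_n(n)$ for the other $2N$ prices:
\[
(1-o(1))\Big(1-\frac1R\Big)\sum_i\bar f_n(y_i)+\frac{2N}{R+1}f_n(n)\le1+\frac1R .
\]
We have $2N/\Lambda\to R$. Letting first $n\to\infty$ and then $R\to\infty$ yields~\eqref{eq:dff}.

\smallskip\noindent
{\em Sufficiency.} Run \RMS with all $\lambda_z=1/2$, and set $\varphi(0)=0$. Let $\mu$ be the sum of the plan of the constant function $\kappa/(1+\Lambda)$, which has mass $\kappa$, and of an atom of mass $\varphi(\pi(i))$ at each $v_i$. Since $\sum_i\pi(i)=1$, condition~\eqref{eq:dff} shows that $\mu$ has mass at most $1$. Place any unused mass on $m$.

Let $\zeta=(1+\Lambda)^{-1/2}$. With probability $1-\zeta$, draw the reservation price from $\mu$. Otherwise choose $v_i$ with probability $\pi(i)$. By~\eqref{eq:pi} and Lemma~\ref{lem:plan}(i), this algorithm has the profile
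\[
f_n(\eta)=\frac{n}{n+1}\Big[(1-\zeta)\Big(\varphi(y')+\frac{\kappa}{1+\Lambda}\Big)+\zeta y'\Big],\qquad y'=(1-2\eta/n-2\alpha)^+ .
\]
Since $\ln K=o(n)$, we have $\alpha\to0$. Together with $\zeta\to0$ and left-continuity, this shows that the family attains $(\varphi,\kappa)$. It is fully tolerant because $\zeta\Lambda\to\infty$.
\end{proof}

\begin{corollary}\label{cor:pareto}
The following hold for fully tolerant families.
\begin{enumerate}
\item[(i)] The limiting ratio $1/(1-2\delta)$ is attained simultaneously at all error rates $\delta<1/2$. It cannot be improved at one rate without being exceeded at another.
\item[(ii)] If $\delta<1/2$ and $1/(1-2\delta)$ is not an integer, then the best limiting ratio at rate $\delta$ is $\lfloor1/(1-2\delta)\rfloor$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\psi=\liminf_n\bar f_n$. The proof of necessity shows that $\sum_i\psi(y_i)\le1$ whenever $\sum_iy_i<1$.

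For (i), the pair $\varphi(y)=y$, $\kappa=0$ satisfies~\eqref{eq:dff}. If $\psi(y)\ge y$ everywhere, then $\psi(y)\le1-y'$ for all $0<y'<1-y$, and so $\psi(y)=y$.

For (ii), let $y=1-2\delta$ and $k=\lfloor1/y\rfloor$. Since $ky<1$, we have $\psi(y)\le1/k$. This value is attained by the function that equals $1/k$ on $(1/(k+1),1]$ and $0$ elsewhere, which satisfies~\eqref{eq:dff} with $\kappa=0$.
\end{proof}

Thus a fully tolerant family can have limiting ratio $1$ at any error rate below $1/4$, and at no rate above $1/4$. Without full tolerance, the algorithm of~\cite{AK} has limiting ratio $1$ at any given rate below $1/3$. Hence this hypothesis cannot be removed from Theorem~\ref{th:main}.

\subsection{Non-oblivious algorithms}

We next bound what an algorithm gains by giving up full tolerance and concentrating on one known error bound.

\begin{theorem}\label{th:known}
Consider algorithms with $n$ comparison queries.
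\begin{enumerate}
\item[(i)] For all $n$, $m$, $M$ and every integer $0\le H<n/2$, every profile $f$ satisfies
\[
\frac1{f(H)}\ge\frac1{28}\min\Big\{\frac{n}{n-2H},\ \log_2\frac Mm\Big\}.
\]
\item[(ii)] Fix $0<\delta<1/2$. As $n$ and $M/m$ tend to infinity, all profiles $f_n$ satisfy
\[
\liminf\frac1{f_n(\lfloor\delta n\rfloor)}\ge\Big\lceil\frac{\delta}{1-2\delta}\Big\rceil .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D=n-2H$, and let $k$ be one quarter of the minimum, rounded down. It suffices to show that $(k+1)f(H)\le7$. Since $f\le1$, we may assume that $k\ge1$.

List the prices $q_j=2^jm$ for $1\le j\le3k$. Apply Lemma~\ref{lem:sweep} with $z_i=q_{k+i}$, $a=D$ and $\tau_i=4D$. In either outcome, $k$ listed prices have score at least $D$. Each of them keeps such a score, and so finishes with at most $H$ errors, with probability at least $1/2$. All weights in Lemma~\ref{lem:pack} are at least $1/2$, so $kf(H)/4\le3/2$. Hence $(k+1)f(H)\le6+1$.

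(ii) Let $k=\lceil\delta/(1-2\delta)\rceil$, so that $(2k-1)(1-2\delta)<1$. Then $a=\lfloor n/(2k-1)\rfloor$ exceeds $(1-2\delta)n$ by $\Omega(n)$. Fix $R>1$, and list the prices $mR^j$ for $1\le j\le(k+1)2^k-1$. We show that the responder can give $k$ of them a score of at least $a$.

The responder maintains a block of consecutive listed prices, all with score at least $c$. Initially the block is the whole list and $c=0$. In phase $i=1,\dots,k$, it is truthful for the middle price $z_i$ of the block. The phase lasts $2a$ queries if $i<k$, and $a$ queries if $i=k$. Let $\beta$ count Yes responses minus No responses within the phase. By~\eqref{eq:tilt}, the part of the block on one side of $z_i$ has scores at least $c+|\beta|$. This part contains $(k+1)2^{k-i}-1\ge k$ prices. If $c+|\beta|$ reaches $a$, we are done. Otherwise, at the end of the phase, this part becomes the block and $c$ increases by $|\beta|$.

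Suppose that all phases finish. Then their values $|\beta|$ sum to less than $a$, and by~\eqref{eq:tilt} no score drops by more than $|\beta|$ over a phase. Each $z_i$ starts its phase with a nonnegative score. For $i<k$ it gains $2a$ and later loses less than $a$, while $z_k$ gains $a$. So all of $z_1,\dots,z_k$ have score at least $a$.

After the remaining coin flips, each of the $k$ prices has at most $\delta n$ errors with probability $1-o(1)$. Lemma~\ref{lem:pack} gives $(1-o(1))(1-1/R)\,kf_n(\lfloor\delta n\rfloor)\le1+1/R$, and $R$ was arbitrary.
\end{proof}

By (ii), the oblivious ratio $1/(1-2\delta)$ is within a factor $\min\{3,1/\delta\}$ of the best limiting ratio of an algorithm that knows $\delta$.

Part (i) is also matched by an oblivious algorithm, whenever $n-2\eta\ge\sqrt{8n\ln(1+\Lambda)}$. Let $H_0=n/2-\sqrt{(n/2)\ln(1+\Lambda)}$. By Hoeffding's inequality, the profile $\frac13\big((1-\eta/H_0)^++\frac1{1+\Lambda}\big)$ satisfies the hypothesis of Theorem~\ref{th:rqs}. For all such $\eta$, it gives a ratio of at most $\min\{6n/(n-2\eta),\,3(1+\Lambda)\}$.

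\subsection{Fixed price ranges}

We now fix the range, and scale it so that $m=1$. Let $F:[0,1]\to[0,1]$ be continuous, nonincreasing and convex. This covers every concave bound $1/F$ on the competitive ratio, such as the common form $\min\{c+b\delta,r\}$. We call $F$ {\em approachable} if, for every $\gamma>0$, there are an $n$ and an algorithm with $n$ comparison queries whose expected profit is always at least $(\E F(\eta/n)-\gamma)p^*$.

For $z\in[1,M]$ and $\lambda\in[0,1]$, define
\[
G_{z,\lambda}(p)=\begin{cases}\max\{1,\ F(1-\lambda)p\},&p<z,\\ \max\{1,\ F(0)z,\ F(\lambda)p\},&p\ge z,\end{cases}
\]
and
\[
\Psi(z,\lambda)=\frac{G_{z,\lambda}(M)-1}{M-1}+\int_1^M\frac{G_{z,\lambda}(p)-1}{(p-1)^2}\,dp .
\]

\begin{theorem}\label{th:fixed}
The following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is approachable.
\item[(ii)] For every best-price prediction $z$, there are a $\lambda\in[0,1]$ and a randomized algorithm without queries that earns at least $F(0)p^*$ if $p^*=z$, at least $F(\lambda)p^*$ if $p^*>z$, and at least $F(1-\lambda)p^*$ if $p^*<z$.
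\item[(iii)] For every $z\in[1,M]$, there is a $\lambda\in[0,1]$ with $\Psi(z,\lambda)\le1$.
\end{enumerate}
\end{theorem}

The two inexact cases in (ii) are the positive and negative errors of~\cite{AKZ}. The equivalence of (ii) and (iii) is a computation of the kind used in~\cite{EFKT,Elenter}; the new content is their equivalence with (i).

\begin{proof}
{\em (iii) implies (ii).} The function $G=G_{z,\lambda}$ is nondecreasing and right-continuous, and $G(1)=1$. By Fubini's theorem, the measure $dG(q)/(q-1)$ on $(1,M]$ has mass $\Psi(z,\lambda)\le1$. Let $A_z$ draw its reservation price from this measure, with the remaining mass on $1$. Its expected profit is at least $1+\int_{(1,p^*]}dG=G(p^*)$, which gives (ii).

\smallskip\noindent
{\em (iii) implies (i).} Run \RMS, with $\lambda_i$ the value that (iii) provides for the prediction $v_i$. Choose $t$ uniformly from $\{1,\dots,n\}$, and run $A_z$ with $z=v_{z_t}$. By~\eqref{eq:ell}, this algorithm earns at least $G(p^*)\ge G(v_x)\ge v_xF(\ell_{z_t}(x))$. By Jensen's inequality and Lemma~\ref{lem:rms}, the expected profit is at least
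\[
\frac{n}{n+1}\,F(\min\{1,\eta/n+\alpha\})\,p^* .
\]
Since $\alpha\to0$ and $F$ is uniformly continuous, (i) holds, in fact for all large $n$.

\smallskip\noindent
{\em Each of (i) and (ii) implies (iii).} Fix $z$. Under (i), run the algorithm for a given $\gamma$ with responses that are truthful for $z$. This is an algorithm without queries. Let $\lambda_\gamma$ be the expected fraction of No responses. A No can be wrong only if $p^*>z$, and a Yes only if $p^*<z$. By Jensen's inequality, the guarantees in (ii) hold with $\lambda_\gamma$, up to an additive $\gamma p^*$. Let $\lambda$ be a limit point of $\lambda_\gamma$ as $\gamma\to0$. Since $F$ is continuous, the guarantees for $\lambda$ can be met up to an arbitrarily small additive error. Under (ii), this is true by assumption.

Take any grid $1<q_1<\dots<q_J=M$ that contains $z$ if $z>1$. Let $P_j$ be the expected profit of such an algorithm on $(q_1,\dots,q_j,1)$, and let $P_0=1$. The price $q_j$ is accepted with probability $(P_j-P_{j-1})/(q_j-1)$. These probabilities sum to at most $1$, so summation by parts gives
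\[
\frac{P_J-1}{M-1}+\sum_{j=1}^{J-1}(P_j-1)\int_{q_j}^{q_{j+1}}\frac{dp}{(p-1)^2}\le1 .
\]
The sequence $P_j$ is nondecreasing, and hence $P_j\ge G_{z,\lambda}(q_j)$ up to the additive error. Let this error tend to $0$, and then let the mesh of the grid tend to $0$. Fatou's lemma gives $\Psi(z,\lambda)\le1$.
\end{proof}

For algorithms that are optimal under correct responses, the test takes a simple form.

\begin{corollary}
If $F(0)=1$, then $F$ is approachable if and only if $F(\delta)F(1-\delta)\le m/M$ for all $\delta\in[0,1]$.
\end{corollary}

\begin{proof}
Let $z>1$. The function equal to $1$ below $z$ and to $z$ on $[z,M]$ is a lower bound on $G_{z,\lambda}$, and it already gives $\Psi=1$. Hence $\Psi(z,\lambda)\le1$ if and only if $zF(1-\lambda)\le1$ and $MF(\lambda)\le z$.

Suppose that the product condition holds. Then $F(1)\le1/M$, so $\Psi(1,1)=0$. For each $z>1$, continuity provides a $\lambda$ with $MF(\lambda)=z$, and this $\lambda$ satisfies both inequalities.

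Suppose instead that the condition fails at $\delta$. Choose $z$ with $1/F(1-\delta)<z<MF(\delta)$. Every $\lambda\ge\delta$ violates the first inequality, and every $\lambda\le\delta$ violates the second.
\end{proof}

For example, $F(\delta)=\big(1-2\delta(1-\sqrt{m/M})\big)^+$ is approachable. Its ratio is $1$ without errors, and is better than $\sqrt{M/m}$ at every error rate below $1/2$.

\section{Other Online Problems}

Consider any online maximization problem with nonnegative profits. Suppose that its inputs are partitioned into a finite set $X$ of {\em types}, and that the algorithm may ask queries about the type from a finite set $\mathcal Q$. We define approachability as before, with the offline optimum in place of $p^*$.

\begin{theorem}\label{th:general}
A continuous, nonincreasing, convex $F$ is approachable if and only if the following holds. For every predictor $s$ and every $\gamma>0$, there are a distribution $\lambda$ on $\mathcal Q$ and a randomized algorithm without queries that earns a fraction at least $F(\ell_{s,\lambda}(x))-\gamma$ of the optimum on every input of every type $x$. If $\mathcal Q$ consists of the comparisons on an ordered set $X$, it suffices to consider predictors that are truthful for some type.
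\end{theorem}

\begin{proof}
Given an algorithm with queries, answer its queries according to $s$, and let $\lambda$ be the distribution of the query asked in a uniformly random iteration. On an input of type $x$ we have $\E[\eta/n]=\ell_{s,\lambda}(x)$. Jensen's inequality gives the condition.

Conversely, let $\lambda_s$ and $A_s$ be as in the condition. Run \RMS, and then run $A_{s_t}$ for a uniformly random $t$. By Jensen's inequality and Lemma~\ref{lem:rms}, this earns a fraction at least $F(\min\{1,\eta/n+\alpha\})-\gamma$, and $\alpha\to0$. With comparisons, \RMS records only truthful predictors.
\end{proof}

The same proof applies to cost minimization, with a concave bound on the competitive ratio. We give two applications of~\eqref{eq:pi}.

\paragraph{Untrusted advice}
Suppose that a maximization algorithm reads $b$ bits of advice, and has ratio $c$ when they are correct and ratio $r\ge c$ in all cases, as in~\cite{Untrusted}. Order the advice strings, run \RMS, and draw the advice from $\pi$. The resulting algorithm earns a fraction at least
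\[
\frac1r+\Big(\frac1c-\frac1r\Big)\Big(1-\frac{2\eta}{n}-\sqrt{\frac{8b\ln2}{n}}\Big)^+
\]
of the optimum, for every $\eta$.

\paragraph{Portfolio selection}
With a fixed number $d$ of assets and $T$ days, the largest fraction of the wealth of the best constant rebalanced portfolio that can be guaranteed without queries is $\Theta(T^{-(d-1)/2})$~\cite{OC}. Let $X$ consist of the portfolios whose coordinates are multiples of $1/(dT^2)$, in any order. Given any portfolio, scale it by $1-1/T^2$, round each coordinate up to such a multiple, and assign the leftover weight arbitrarily. The result lies in $X$, and it retains a fraction at least $(1-1/T^2)^T\ge1-1/T$ of the wealth.

Run \RMS with comparisons about the index of the best member of $X$, and divide the initial wealth according to $\pi$. This deterministic strategy obtains a fraction at least
\[
(1-1/T)\Big(1-2\eta/n-\sqrt{8d\ln(dT^2+1)/n}\Big).
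\]
Hence, at any fixed error rate below $1/2$, $O(d\log(dT))$ queries suffice for a constant fraction.

\section{Conclusion}

Noisy comparison queries can be used without any bound on their error. A trader can convert the predictor's edge into the same fraction of the best price, and this tradeoff is Pareto-optimal. We characterized all tradeoffs of fully tolerant algorithms for wide price ranges, and all convex tradeoffs for each fixed range.

Three questions remain open. The first is the exact limiting ratio of non-oblivious algorithms beyond error rate $1/3$, which we have placed between $\delta/(1-2\delta)$ and $1/(1-2\delta)$. The second is a characterization of nonconvex profiles for a fixed price range. The third concerns randomized queries under a weaker requirement than~\eqref{eq:profile}, in which the responder must commit to an error budget before it sees any query. The lower bounds of Theorems~\ref{th:main} and~\ref{th:known} do not cover that setting.

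\end{document}
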